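# Learning with a Misspecified Transition Matrix up to the Universal Noise Rate $2\sqrt3-3$

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Weak labels, such as complementary labels, are commonly handled by correcting the loss with a transition matrix. If the labels are also flipped by unknown noise, this matrix is wrong. Ishiguro, Ishida, and Sugiyama showed that weighted symmetric losses tolerate certain asymmetric errors in the matrix when the optimal risk is zero. For complementary labels with $K$ classes, their condition covers all flipping noise only below the rate $1/K$, and we show that no fixed per-example loss does better. We then give a constrained backward correction that tolerates all flipping noise of rate below $2\sqrt3-3\approx0.464$, for every $K$ and every invertible nominal matrix. Zero risk is replaced by a per-class error bound that depends only on the noise rate. No learner has such a guarantee above $2\sqrt3-3$. For uniform complementary labels, the exact threshold is $1/2$.

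***key words:*** *complementary label, label noise, loss correction, transition matrix, noise tolerance*

## 1. Introduction

Weak labels reduce the cost of building a training set. A complementary label, for example, only rules out one class [1]–[3]. When the probabilities of the weak labels given the true class form a known invertible matrix $\widehat T$, backward correction recovers the classification risk [2], [4]. Annotation errors replace $\widehat T$ by $T=\widehat TU$, where the flipping matrix $U$ is unknown.

Building on Ghosh et al. [6], Ishiguro et al. [5] proved that weighted symmetric losses tolerate symmetric $U$. Their Theorem 2 also covers asymmetric $U$, provided that the optimal risk is zero and $T\widehat T^{-1}$ satisfies a dominance condition. For complementary labels, noise of rate $1/K$ can violate this condition. Other robust methods include asymmetric [7], variation-bounded [8], and symmetrized losses [9], and the decoder of Lin and Lin [10]. With a fixed correction or decoding matrix, they all meet the same $1/K$ barrier (Proposition 1).

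Another line of work learns the transition matrix from the data. Under suitable assumptions, the classes can then be recovered up to a permutation [15], and the determinant loss of Xu et al. [16] has the same ambiguity. The permutation is fixed by assuming that the diagonal of $T$ is dominant [11]–[14], or that a sign or zero pattern is known [15]. A general product $\widehat TU$ need not have any of these properties. Indeed, the rows of $\widehat T$ may be much closer to each other than to the corresponding rows of $T$.

In this paper, we show that the tolerable noise rate does not deteriorate with $K$ or with the conditioning of $\widehat T$. Our main results are Theorems 3 and 4. Every rate below $2\sqrt3-3$ is tolerated, without a zero-risk assumption, and this constant is optimal among all learners. To our knowledge, no such universal threshold was known.

Several ingredients come from earlier work. Revising the matrix together with the classifier follows Xia et al. [11]. Non-negativity of corrected risks was used by Kiryo et al. [17] and Ishida et al. [2]. Lemma 1 is a stable version of the classical fact that a stochastic matrix with a stochastic inverse is a permutation matrix. Our lower bound is inspired by the realization of spectra due to Boyle and Handelman [18] and by the polynomial matrix method of Kim et al. [19].

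## 2. Background

This section fixes the notation and recalls the result that we improve. We write $\mathbf 1$ for the all-ones vector, $J=\mathbf 1\mathbf 1^\top$, and $e_i$ for the standard basis vectors. The norm $\|A\|$ is the largest $\ell_1$ norm of a row of $A$. Stochastic means row-stochastic, and matrix inequalities are entrywise.

### 2.1 Ordinary-Label Learning

Let $X$ be an instance and $Y\in\{1,\dots,K\}$ its class. A classifier $f$ maps instances to the probability simplex, and a model $\mathcal F$ is any set of classifiers. The risk is
$$R(f)=\mathbb E[1-f_Y(X)].$$
It is half the mean absolute error (MAE), and it is the misclassification rate when the outputs are one-hot. Define
$$q_a(f)=\mathbb E[f_a(X)],\qquad C(f)_{ay}=\mathbb E\big[f_a(X)1_{[Y=y]}\big].$$
We call $f$ **$\varepsilon$-precise** if
$$C(f)_{aa}\ge(1-\varepsilon)q_a(f)>0\quad\text{for all }a.$$
Thus each label is used, and its false discovery rate is at most $\varepsilon$. A similar quantity appears in [14]. If every class has positive probability, then $f$ is $0$-precise exactly when $R(f)=0$.

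### 2.2 Noisy-Label Learning with Loss Correction

The learner observes $(X,\widetilde Y)$, where $\mathbb P(\widetilde Y=j\mid X,Y=i)=T_{ij}$. The observable matrix $Q(f)_{aj}=\mathbb E[f_a(X)1_{[\widetilde Y=j]}]$ equals $C(f)T$. For an invertible stochastic matrix $S$, put
$$C_S(f)=Q(f)S^{-1},\qquad \widetilde R(f;S)=1-\operatorname{tr}C_S(f).$$
Then $\widetilde R(f;S)=\mathbb E\sum_y(S^{-1})_{\widetilde Yy}(1-f_y(X))$ is the risk after backward correction by $S$.

Ishiguro et al. [5] use $S=\widehat T$. They assume that the column sums $w_j$ of $\widehat T^{-1}$ are positive, and take a loss $\ell\ge0$ for which $\sum_jw_j\ell(j,u)$ is constant. Their Theorem 1 says that a clean risk minimizer also minimizes the corrected risk when $U$ is symmetric noise. Their Theorem 2 gives this conclusion when
$$w_j(T\widehat T^{-1})_{ii}>w_i(T\widehat T^{-1})_{ij}\quad\text{for all }j\ne i,\tag{1}$$
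the optimal risk is zero, and $\ell(i,u)=0$ forces $\ell(j,u)=s_j:=\sup\ell(j,\cdot)$ for all $j\ne i$.

For comparison with the latter theorem, it suffices to consider $R$. If $\ell$ is not constant, the numbers $w_j(s_j-\ell(j,u))$ have a constant sum $D>0$. Dividing by $D$ gives a probability vector $F(u)$. If $\ell(i,u)=0$ for some $u$, then $F(u)=e_i$, so $w_is_i=D$ and $\ell(i,\cdot)=(D/w_i)(1-F_i)$. Hence, in that theorem, zero $\ell$-risk is equivalent to $R=0$ after composing the output with $F$.

### 2.3 Noisy Complementary-Label Learning

For an invertible stochastic matrix $\widehat T$, the matrices produced by flipping noise of rate at most $\eta$ form the set
$$\mathcal T_\eta(\widehat T)=\{\widehat TU:\ U\text{ is stochastic and invertible},\ U_{ii}\ge1-\eta\text{ for all }i\}.$$
Invertibility of $U$ is automatic when $\eta<1/2$.

Uniform complementary labels correspond to $\overline T=(J-I)/(K-1)$, and biased ones [3] to other choices of $\widehat T$. For $\widehat T=\overline T$, condition (1) reads $T_{ii}<T_{ij}$. We have
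$$(K-1)(T_{ij}-T_{ii})=\sum_{k\ne i}(U_{kj}-U_{ki})\ge1-K\eta,$$
with equality for $U=(1-\eta)I+\eta\mathbf 1e_i^\top$. So (1) holds throughout $\mathcal T_\eta(\overline T)$ if and only if $\eta<1/K$.

## 3. Loss Correction with a Revised Transition Matrix

We first determine when an arbitrary set of candidate matrices can be tolerated. We then prove the universal threshold and treat complementary labels as a special case.

### 3.1 Separation Condition

Let $\mathcal T$ be a known set of invertible stochastic matrices that contains $T$. Given $\varepsilon\in[0,1/10]$, consider the problem
$$\begin{aligned}
\min_{f\in\mathcal F,\ S\in\mathcal T}\quad&\widetilde R(f;S)\\
\text{subject to}\quad&C_S(g)\ge0\quad\text{for all }g\in\mathcal F,\\
&C_S(f)_{aa}\ge(1-\varepsilon)q_a(f)>0\quad\text{for all }a.
\end{aligned}\tag{2}$$
The first constraint rejects corrections that produce negative probabilities. The second requires $f$ to appear $\varepsilon$-precise after correction. The following lemma, applied to $H=TS^{-1}$, shows that the remaining ambiguity is nearly a permutation (proved in Appx. A.1).

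**Lemma 1.** *Let $0\le\varepsilon\le1/10$, and let $H$ be a real matrix with $H\mathbf 1=\mathbf 1$. Suppose that $g$ is $\varepsilon$-precise, $C(g)H\ge0$, and $(C(f)H)_{aa}\ge(1-\varepsilon)q_a(f)>0$ for all $a$. Then $\|H-P\|\le7\varepsilon$ for a unique permutation matrix $P$. If $P=I$, then*
$$(1-4\varepsilon)R(f)\le(1-2\varepsilon)\big(1-\operatorname{tr}(C(f)H)\big)+(1+\varepsilon)R(g).$$

Define the **separation** of $T$ in $\mathcal T$ by
$$\sigma(T)=\inf\{\|TS^{-1}-P\|:\ S\in\mathcal T,\ P\ne I\text{ a permutation matrix}\}.$$
The next two theorems show that it determines the admissible $\varepsilon$ up to a constant factor (proved in Appxs. A.2 and A.3).

**Theorem 1.** *Let $0\le\varepsilon\le1/10$ and $7\varepsilon<\sigma(T)$, and let $f^*\in\mathcal F$ be $\varepsilon$-precise. Then $(f^*,T)$ is feasible for (2). Every feasible pair $(\hat f,S)$ with no larger objective value, and in particular every minimizer, satisfies*
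$$R(\hat f)\le\frac{2}{1-4\varepsilon}R(f^*).\tag{3}$$
*If $R(f^*)=0$, then $(f^*,T)$ is a minimizer and every minimizer has zero risk.*

**Theorem 2.** *Let $0\le\varepsilon\le1/10$. Suppose that $\|TS^{-1}-P\|\le2\varepsilon$ for some $T,S\in\mathcal T$ and a permutation matrix $P\ne I$. Then there are a two-element model and two problems, with transition matrices $T$ and $S$, such that:*

*(i) in each problem, the model contains an $\varepsilon$-precise classifier;*

*(ii) every learner has expected risk above $2/5$ in one of the problems, even if it knows the noisy distribution and may predict outside the model.*

The right-hand side of (3) is at most $1/3$, so Theorem 2 rules out that guarantee.

Theorem 1 covers all invertible matrices allowed by Theorem 2 of [5], as long as every class occurs. To see this, let $\mathcal T$ consist of the invertible stochastic matrices satisfying (1). If $\sigma(T)=0$, then $P^{-1}T$ lies in the closure of $\mathcal T$ for some $P\ne I$. This is impossible, because each row of $T\widehat T^{-1}\operatorname{diag}(w)^{-1}$ has its only maximum on the diagonal. Hence Theorem 1 applies with $\varepsilon=0$.

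### 3.2 Universal Noise Threshold

We say that a real matrix $U$ with $U\mathbf 1=\mathbf 1$ has **asymmetry at most $\theta$** if
$$U=\lambda(I+W)+\mathbf 1v^\top\quad\text{for some }\lambda>0,\ v\in\mathbb R^K,\ \|W\|\le\theta.\tag{4}$$
The symmetric noise in Theorem 1 of [5] has asymmetry $0$ at every rate below $1-1/K$. Arbitrary flipping noise of rate $\eta$ has asymmetry at most $\eta/(1-\eta)$, as one sees by taking $\lambda=1-\eta$ and $v=0$. Negative entries of $U$, which can result from estimation error in $\widehat T$, are allowed.

If $T=\widehat TU$ and $S=\widehat TU'$, then $TS^{-1}$ is similar to $UU'^{-1}$. Its spectrum therefore does not depend on $\widehat T$. We will show that this spectrum avoids the sector
$$\Omega_\theta=\{re^{i\alpha}:\ r>0,\ 0<\alpha<2\pi,\ \sin(\alpha/2)>\theta\}.$$
For $\theta<\sqrt3/2$, every permutation matrix other than $I$ has an eigenvalue in $\Omega_\theta$. The next lemma turns this observation into a distance bound that does not depend on the dimension. It leads to our main theorem (proved in Appxs. A.4 and A.5).

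**Lemma 2.** *Let $0\le\theta<\sqrt3/2$. If a square matrix $H$ has no eigenvalue in $\Omega_\theta$, then $\|H-P\|>(\sqrt3/2-\theta)/2000$ for every permutation matrix $P\ne I$.*

**Theorem 3** (Universal noise tolerance)**.** *Let $\widehat T$ be any invertible stochastic matrix, and put $\eta^*=2\sqrt3-3$.*

*(i) Let $0\le\theta<\sqrt3/2$, and let $\mathcal T$ be a set of stochastic matrices $\widehat TU$ in which each $U$ has asymmetry at most $\theta$. Then every $T\in\mathcal T$ is invertible and*
$$\sigma(T)\ge\frac{\sqrt3/2-\theta}{2000}.$$

*(ii) Let $\eta<\eta^*$, $\mathcal T=\mathcal T_\eta(\widehat T)$, and $0\le\varepsilon\le(\eta^*-\eta)/10^4$. Then the conclusions of Theorem 1 hold for every $T\in\mathcal T$, every distribution, and every model containing an $\varepsilon$-precise classifier $f^*$.*

None of these constants depends on $K$, on $\widehat T$, or on the class priors. We have not optimized the factor $10^{-4}$.

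The constant $\sqrt3/2$ comes from cycles of length three. The proof of (i) remains valid if $W$ in (4) is measured in the spectral norm. In that version, sharpness is easy to see. For a 3-cycle $P$, the two matrices $I+(P^{\pm1}-I)/2$ differ by a row permutation, and $\|(P^{\pm1}-I)/2\|_2=\sqrt3/2$.

These two matrices have noise rate $1/2$, so they do not show that $\eta^*$ is optimal. For that purpose we must control the entire spectrum of $UU'^{-1}$ at rates just above $\eta^*$. The following lemma does this (the lemma and theorem are proved in Appxs. A.6 and A.7).

**Lemma 3.** *For every $\theta\in(\sqrt3/2,1)$, there are $K\ge3$ and stochastic $K\times K$ matrices $M_0,M_1$ with $\mathbf 1^\top M_0=\mathbf 1^\top M_1$ such that*
$$\det\big(I+\theta(aM_1+bM_0)\big)=(1+\theta)(1-3ab)\quad\text{whenever }a+b=1.$$

**Theorem 4** (Optimality)**.** *For every $\eta>2\sqrt3-3$, there is a $K$ with the following property. For every $\varepsilon\in(0,1/10]$, there is an invertible doubly stochastic $K\times K$ matrix $\widehat T$ such that the conclusion of Theorem 2 holds for $\mathcal T=\mathcal T_\eta(\widehat T)$.*

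Thus, above $\eta^*$, the optimal risk can be arbitrarily small while every learner has worst-case risk above $2/5$.

### 3.3 Robustness Thresholds for Noisy Complementary Labels

For the complementary matrix, the separation can be bounded directly. This gives a larger threshold and better constants (proved in Appx. A.8).

**Corollary 1** (Uniform complementary labels)**.** *Let $K\ge3$ and $\mathcal T=\mathcal T_\eta(\overline T)$.*

*(i) If $\eta<1/2$, then $\sigma(T)\ge2(1-2\eta)$ for every $T\in\mathcal T$. Hence Theorem 1 applies whenever $\varepsilon\le\min\{1/10,(1-2\eta)/4\}$.*

*(ii) If $\eta=1/2$, then the conclusion of Theorem 2 holds with $\varepsilon=0$.*

For example, $30\%$ arbitrary flipping noise and a $10\%$ false discovery rate for each label are allowed, whatever the number of classes. Changing the loss alone cannot achieve this (proved in Appx. A.9).

**Proposition 1.** *Let $K\ge3$, $1/K\le\eta<1/2$, and $m=\lfloor(K-1)\eta/(1-\eta)\rfloor$. Let $\Phi$ be any map from the simplex to itself. There is a problem with balanced classes, deterministic true labels, and $T\in\mathcal T_\eta(\overline T)$ in which $f(x)=\Phi(\mathbb P(\widetilde Y=\cdot\mid X=x))$ satisfies*
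$$R(f)\ge\frac mK\cdot\frac{K-m}{K-m+1}>0.$$

Over an unrestricted model, a fixed per-example loss is minimized separately at each $x$. It therefore has minimizers, or approximate minimizers, of the form in Proposition 1. This applies to the losses in [5]–[9] under any fixed forward or backward correction. The decoder of [10] also has this form. The lower bound tends to $\eta/(1-\eta)$ as $K\to\infty$, while (2) attains zero risk on the same problems.

## 4. Learning from Finite Samples

Given $n$ independent noisy samples, let $\widehat Q(f)$ be the empirical version of $Q(f)$. Put $\hat q(f)=\widehat Q(f)\mathbf 1$ and $\widehat C_S(f)=\widehat Q(f)S^{-1}$. Write $|A|_1$ for the sum of the absolute values of the entries of $A$, and suppose that
$$|\widehat C_S(f)-C_S(f)|_1\le\xi\quad\text{for all }f\in\mathcal F,\ S\in\mathcal T.\tag{5}$$
Given $q_0>0$, we minimize $1-\operatorname{tr}\widehat C_S(f)$ over $\mathcal F\times\mathcal T$ subject to
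$$\widehat C_S(g)\ge-\xi J,\qquad \widehat C_S(f)_{aa}\ge(1-\varepsilon)\hat q_a(f)-\xi,\qquad \hat q_a(f)\ge q_0-\xi$$
for all $g\in\mathcal F$ and all $a$. The guarantee carries over as follows (proved in Appx. A.10).

**Proposition 2.** *Let $f^*\in\mathcal F$ be $\varepsilon$-precise with $\min_aq_a(f^*)\ge q_0$. Put $\tau=2K\xi/q_0$ and $\varepsilon_1=\varepsilon+2\tau$. If (5) holds, $\varepsilon_1\le1/10$, and $9\varepsilon_1<\sigma(T)$, then every empirical minimizer satisfies*
$$R(\hat f)\le\frac{2(R(f^*)+\tau)}{1-4\varepsilon_1}.$$
*For finite $\mathcal F$, condition (5) holds with probability at least $1-\delta$ for*
$$\xi=\frac{K+\sqrt{2\log(|\mathcal F|/\delta)}}{\sqrt n}\,\sup_{S\in\mathcal T}\|S^{-1}\|.$$

On $\mathcal T_\eta(\widehat T)$ with $\eta<1/2$, the last supremum is at most $\|\widehat T^{-1}\|/(1-2\eta)$. The conditioning of $\widehat T$ thus enters the guarantee only through the sample size.

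## 5. Conclusion

We showed that backward correction with a revised matrix tolerates all flipping noise of rate below $2\sqrt3-3$, for every invertible nominal matrix and without a zero-risk assumption. The constant is optimal for this guarantee. For uniform complementary labels, the threshold rises from $1/K$ to $1/2$.

Our method requires every class to occur and $T$ to be invertible, and we make no claim about the computational cost of (2). It does not replace Theorem 1 of [5], which is exact for symmetric noise at every risk level. Finally, Theorem 4 uses arbitrarily small but positive $\varepsilon$. For $\varepsilon=0$, our results place the universal threshold in $[2\sqrt3-3,\,1/2]$, and its exact value remains open.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

*Proof.* Let $A$ and $B$ be the stochastic matrices obtained by normalizing the rows of $C(g)$ and $C(f)$, respectively. By assumption, $A'=AH$ is stochastic. Put
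$$u_y=1-A_{yy}\le\varepsilon,\qquad E=H-A'=(I-A)H,\qquad \varepsilon'=\frac{\varepsilon}{1-2\varepsilon}\le\frac54\varepsilon.$$
Row $y$ of $I-A$ has $\ell_1$ norm $2u_y$. Hence $\|H\|\le1+2\varepsilon\|H\|$, and row $y$ of $E$ has $\ell_1$ norm at most $2u_y/(1-2\varepsilon)$. This row sums to zero, so each of its entries is at most $u_y/(1-2\varepsilon)$. For every $a$, it follows that
$$\sum_yB_{ay}(1-A'_{ya})\le1-(BH)_{aa}+\sum_y\frac{B_{ay}u_y}{1-2\varepsilon}\le\varepsilon+\varepsilon'.\tag{6}$$

Thus every column of $A'$ has an entry of size at least $1-\varepsilon-\varepsilon'>1/2$. Since $A'$ is stochastic, these entries lie in different rows. Their positions define a permutation matrix $P$ with $\|A'-P\|\le2(\varepsilon+\varepsilon')$. Therefore $\|H-P\|\le2\varepsilon+4\varepsilon'\le7\varepsilon$. Distinct permutation matrices are at distance $2$, which gives uniqueness.

If $P=I$, then $A'_{ya}\le\varepsilon+\varepsilon'$ for $y\ne a$. The left side of (6) is then at least $(1-\varepsilon-\varepsilon')(1-B_{aa})$. Multiplying by $q_a(f)$ and summing over $a$ gives
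$$(1-\varepsilon-\varepsilon')R(f)\le1-\operatorname{tr}(C(f)H)+\frac{\sum_y\mathbb P(Y=y)u_y}{1-2\varepsilon}.$$
Separating the diagonal and off-diagonal entries of $C(g)$, we have
$$\sum_y\mathbb P(Y=y)u_y=\sum_{a,y}C(g)_{ay}u_y\le R(g)+\varepsilon R(g).$$
The claim follows from $(1-2\varepsilon)(1-\varepsilon-\varepsilon')=1-4\varepsilon+2\varepsilon^2$. □

### A.2 Proof of Theorem 1

*Proof.* Since $C_T(g)=C(g)$ for all $g$, the pair $(f^*,T)$ is feasible with objective value $R(f^*)$. Apply Lemma 1 with $g=f^*$, $f=\hat f$, and $H=TS^{-1}$. The inequality $7\varepsilon<\sigma(T)$ forces $P=I$. Hence $(1-4\varepsilon)R(\hat f)\le(2-\varepsilon)R(f^*)$, which gives (3).

For any feasible pair, the entries of $C_S(f)$ are non-negative and sum to one. The objective is therefore non-negative, which proves the last assertion. □

### A.3 Proof of Theorem 2

*Proof.* Put $H=TS^{-1}$ and split $HP^{-1}-I=E_+-E_-$ into its positive and negative parts. Its rows sum to zero, so $\|E_-\|\le\varepsilon$. Hence $N=(I-E_-)^{-1}\ge I$ has row sums at most $1/(1-\varepsilon)$. The matrices
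$$A=\operatorname{diag}(N\mathbf 1)^{-1}N,\qquad AHP^{-1}=\operatorname{diag}(N\mathbf 1)^{-1}(I+NE_+)$$
are both stochastic, with diagonal entries at least $1-\varepsilon$.

Let $X$ take values in $\{1,\dots,K\}$. Give mass $9/10$ to a point $x_0$ moved by $P$, and positive mass to every other point. The first problem has clean posterior matrix $A$ and transition matrix $T$. The second has clean posterior matrix $AH$ and transition matrix $S$. Their noisy distributions agree because $AT=AHS$. The classifiers $x\mapsto e_x$ and $x\mapsto P^\top e_x$ are $\varepsilon$-precise in the first and second problem, respectively.

A learner's output has the same distribution in both problems. For every label $a$, we have $A_{x_0a}+(AH)_{x_0a}\le1+\varepsilon$. The two expected risks therefore sum to at least $0.9(1-\varepsilon)\ge0.81$. □

### A.4 Proof of Lemma 2

We use the Borel–Carathéodory inequality [20, Sect. 5.5]. If $\psi$ is holomorphic near the disc $|z-z_0|\le\gamma$, with $\psi(z_0)=0$ and $\operatorname{Re}\psi\le L$ on the disc, then $|\psi(z)|\le2sL/(\gamma-s)$ for $|z-z_0|\le s<\gamma$.

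*Proof.* Put $\gamma=\sqrt3/2-\theta$, $d=\gamma/100$, and $\rho=1+d$. Suppose, for a contradiction, that $E=H-P$ satisfies $\|E\|\le d/20$.

*Step 1: removing the fixed points.* Order the coordinates so that $P=P_0\oplus I$, where $P_0$ has size $m\ge2$ and no fixed point. Partition $E$ accordingly. For $|z-1|>1/2$, define
$$\Sigma(z)=E_{11}+E_{12}\big((z-1)I-E_{22}\big)^{-1}E_{21},$$
omitting the second term if $P$ has no fixed point. The matrix multiplying $E_{12}$ on the right has norm at most one, so $\|\Sigma(z)\|\le d/20$. Let
$$D(z)=\det(zI-P_0-\Sigma(z)),\qquad D_0(z)=\det(zI-P_0).$$
By the Schur complement formula, $\det(zI-H)=D(z)\det((z-1)I-E_{22})$. Thus $D$ is holomorphic and has no zero in $\Omega=\Omega_\theta\cap\{|z-1|>1/2\}$.

Consider the arcs $\Gamma_\pm=\{\rho^{\pm1}e^{i\alpha}:2\pi/3\le\alpha\le4\pi/3\}$, oriented by increasing $\alpha$. Let $\Delta(D)$ be $1/m$ times the difference between the increments of $\arg D$ along $\Gamma_+$ and along $\Gamma_-$. Define $\Delta(D_0)$ in the same way.

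*Step 2: a lower bound on $\Delta(D)$.* For $|\zeta|=1$ and positive $s\ne1$,
$$\frac{\partial}{\partial\alpha}\arg(se^{i\alpha}-\zeta)=\frac12+\frac{s^2-1}{2|se^{i\alpha}-\zeta|^2}.$$
Summing over the eigenvalues $\zeta$ of $P_0$, with multiplicity, gives
$$\Delta(D_0)=\frac1m\sum_\zeta\int_{2\pi/3}^{4\pi/3}\frac{\rho^2-1}{|\rho e^{i\alpha}-\zeta|^2}\,d\alpha.$$
Every integral is positive. If $\arg\zeta\in[2\pi/3,4\pi/3]$, the interval extends at least $\pi/3$ to one side of $\arg\zeta$. The integral is then at least
$$2\arctan\Big(\frac{\rho+1}{\rho-1}\tan\frac\pi6\Big)\ge2\arctan100>3.$$
For each $k\ge2$, the interval $[k/3,2k/3]$ contains at least $k/4$ integers. Applying this to each cycle of $P_0$ shows that at least a quarter of its eigenvalues have such an argument. Hence $\Delta(D_0)\ge3/4$.

Neumann series in $P_0$ and $P_0^{-1}$ give $\|(zI-P_0)^{-1}\|\le1/\big||z|-1\big|$. On both arcs, $Z(z)=(zI-P_0)^{-1}\Sigma(z)$ therefore has norm at most $\rho/20<0.051$. There we can write $D=D_0e^{mh}$, where $h$ is continuous and
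$$h=-\frac1m\sum_{k\ge1}\frac{\operatorname{tr}Z^k}{k},\qquad |h|\le-\log(0.949)<0.06.$$
The arcs have four endpoints, so
$$\Delta(D)\ge0.75-4\cdot0.06>0.5.\tag{7}$$

*Step 3: an upper bound on $\Delta(D)$.* Let $z_0$ be either endpoint of $\Gamma_+$. On the disc $|z-z_0|\le\gamma$, we have $|z-1|\ge\sqrt3-\gamma>1/2$. Also, $\arg z$ differs from $\arg z_0$ by at most $\arcsin\gamma<2\gamma$, so $\sin(\frac12\arg z)>\sqrt3/2-\gamma=\theta$. The disc therefore lies in $\Omega$.

Choose the holomorphic branch of $\psi(z)=m^{-1}\log(D(z)/D(z_0))$ with $\psi(z_0)=0$. On the disc,
$$D(z)=D_0(z_0)\det\Big(I+(z_0I-P_0)^{-1}\big((z-z_0)I-\Sigma(z)\big)\Big).$$
The matrix in this determinant has norm at most $1+(\gamma+d/20)/d=101.05$. Since $|D(z_0)|\ge|D_0(z_0)|e^{-0.06m}$, we obtain $\operatorname{Re}\psi\le\log101.05+0.06<4.7$.

The radial segment from $z_0$ to $\Gamma_-$ has length at most $2d$. By the Borel–Carathéodory inequality, on this segment
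$$|\psi|\le\frac{4d}{\gamma-2d}\cdot4.7<0.2.$$
The two arcs and the two radial segments bound a closed region contained in $\Omega$. The total increment of $\arg D$ around its boundary is zero. Hence $\Delta(D)<0.4$, contradicting (7). □

### A.5 Proof of Theorem 3

*Proof.* (i) Equip $\mathbb C^K/\mathbb C\mathbf 1$ with the quotient of the maximum norm. In (4), $U\mathbf 1=\mathbf 1$ implies that $W\mathbf 1$ is a constant vector. Thus $W$ acts on the quotient with norm at most $\theta<1$, and $U$ acts there as the invertible map $\lambda(I+W)$. Since $U$ also fixes $\mathbf 1$, it is invertible.

Let $T=\widehat TU$ and $S=\widehat TU'$, where $U'$ has parameters $\lambda',v',W'$. If $z=re^{i\alpha}\ne1$ is an eigenvalue of $TS^{-1}$, then $Ux=zU'x$ for some non-constant vector $x$. In the quotient,
$$(\lambda-z\lambda')x=(z\lambda'W'-\lambda W)x,$$
so $|\lambda-z\lambda'|\le\theta(\lambda+r\lambda')$. On the other hand,
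$$|\lambda-z\lambda'|^2=(\lambda+r\lambda')^2\sin^2\frac\alpha2+(\lambda-r\lambda')^2\cos^2\frac\alpha2.$$
Hence $|\sin(\alpha/2)|\le\theta$. The matrix $TS^{-1}$ has no eigenvalue in $\Omega_\theta$, and Lemma 2 applies.

(ii) Take $\theta=\eta/(1-\eta)$. Since $\eta^*/(1-\eta^*)=\sqrt3/2$,
$$\frac{\sqrt3}2-\theta=\frac{\eta^*-\eta}{(1-\eta)(1-\eta^*)}\ge1.8(\eta^*-\eta).$$
By (i), $\sigma(T)\ge9(\eta^*-\eta)/10^4>7\varepsilon$. Now apply Theorem 1. □

### A.6 Proof of Lemma 3

*Proof.* Choose $r$ with $1/(4\theta^2)<r<1/3$. Since $\binom{2k}{k}\ge4^k/(2k+1)$, we have
$$c:=\inf_{k\ge0}\theta^{2k+3}\binom{2k}{k}r^k>0.$$
Let $\mathcal A$ be the Banach algebra of real power series $u=\sum_ku_kt^k$ with finite norm $|u|_r=\sum_k|u_k|r^k$.

*Step 1: a polynomial matrix near the identity.* Put $p=1-3t$. Since $r<1/3$, we have $\log p\in\mathcal A$. For a large integer $n\ge2$, the invertible element $g=\exp(n^{-1}\log p)$ satisfies $|g-1|_r<c$. We have
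$$gI_n=\operatorname{diag}(p,1,\dots,1)\operatorname{diag}(g^{1-n},g,\dots,g).$$
The second factor is a product of $n-1$ matrices, each acting on two coordinates as $\operatorname{diag}(u,u^{-1})$ with $u=g^{-1}$. Whitehead's classical factorization gives
$$\begin{pmatrix}u&0\\0&u^{-1}\end{pmatrix}=
\begin{pmatrix}1&u\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\-u^{-1}&1\end{pmatrix}
\begin{pmatrix}1&u\\0&1\end{pmatrix}
\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
On the right, replace $u$ and $u^{-1}$ by truncations of their series. Each of the four factors still has determinant one. As the truncation order increases, the whole product converges to $gI_n$ in $\mathcal A$. We thus obtain a polynomial matrix $Z(t)$, with $Z_{ij}(t)=\sum_kz_{ijk}t^k$, such that
$$\det(I_n+Z(t))=1-3t,\qquad\sum_{j,k}|z_{ijk}|r^k<c\quad\text{for every }i.\tag{8}$$

*Step 2: two Markov chains.* Take $n$ states called hubs, and one absorbing state. For each nonzero coefficient $z_{ijk}$, add a separate block of states $(l,h)$ with $0\le l\le2k$ and $h\in\mathbb Z/(2k+1)\mathbb Z$. If $z_{ijk}>0$, add one delay state to this block and put $\nu_{ijk}=2k+3$. Otherwise put $\nu_{ijk}=2k+2$. Define
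$$\beta_{ijk}=\frac{|z_{ijk}|}{\theta^{\nu_{ijk}}\binom{2k}{k}}\le\frac{|z_{ijk}|r^k}{c}.$$
By (8), $\sum_{j,k}\beta_{ijk}<1$ for every $i$. The transitions are as follows.

- In both chains, hub $i$ moves to state $(0,0)$ of block $(i,j,k)$ with probability $\beta_{ijk}$. With the remaining probability it moves to the absorbing state.
- For $l<2k$, state $(l,h)$ moves to $(l+1,h)$ in $M_0$ and to $(l+1,h+1)$ in $M_1$.
- In both chains, state $(2k,k)$ moves to hub $j$, passing through the delay state if there is one. The other states $(2k,h)$ move to the absorbing state.

The chains differ only in the second rule, where both map each layer bijectively onto the next. Hence $\mathbf 1^\top M_0=\mathbf 1^\top M_1$.

*Step 3: the determinant.* Let $a+b=1$ and $N=aM_1+bM_0$. The absorbing state contributes a factor $1+\theta$ to $\det(I+\theta N)$. The block states form an acyclic graph, so their principal submatrix of $I+\theta N$ has determinant one.

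After eliminating the block states, the Schur complement on the hubs is $I_n-B$. Here $B_{ij}$ is a sum over the paths from hub $i$ to hub $j$ whose interior vertices are block states. Each path contributes the product of the entries of $-\theta N$ along it.

There are $\binom{2k}{k}$ such paths through block $(i,j,k)$, since the counter $h$ must increase exactly $k$ times. Each has length $\nu_{ijk}$. Their total contribution is
$$(-\theta)^{\nu_{ijk}}\beta_{ijk}\binom{2k}{k}(ab)^k=-z_{ijk}(ab)^k.$$
Thus $I_n-B=I_n+Z(ab)$, and (8) completes the proof. □

### A.7 Proof of Theorem 4

*Proof.* The sets $\mathcal T_\eta$ increase with $\eta$, so we may assume $\eta<1/2$. Apply Lemma 3 with $\theta=\eta/(1-\eta)$, and put
$$U=\frac{I+\theta M_0}{1+\theta},\qquad U'=\frac{I+\theta M_1}{1+\theta},\qquad G=UU'^{-1}.$$
Both $U$ and $U'$ have noise rate at most $\eta$. For $z\ne1$, take $a=z/(z-1)$ and $b=-1/(z-1)$. Then
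$$zU'-U=\frac{z-1}{1+\theta}\big(I+\theta(aM_1+bM_0)\big),\qquad1-3ab=\frac{z^2+z+1}{(z-1)^2}.$$
The characteristic polynomial of $G$ is therefore $(z-1)^{K-2}(z^2+z+1)$.

We have $G\mathbf 1=\mathbf 1$. Since $U$ and $U'$ have the same column sums, we also have $\mathbf 1^\top G=\mathbf 1^\top$. Thus $G$ preserves $V=\mathbf 1^\perp$. By the real Jordan form, $G|_V$ is similar to $O\oplus(I+N)$, where $O$ is the plane rotation by $2\pi/3$ and $N$ is nilpotent.

Let $P$ be the permutation matrix of a 3-cycle. Then $P|_V$ is similar to $O\oplus I$. A nilpotent matrix is similar to each of its positive multiples. Hence we can choose an invertible map $A:V\to V$ that makes $AG|_VA^{-1}$ as close to $P|_V$ as we wish.

Let $\widehat T$ fix $\mathbf 1$ and act as $\tau A$ on $V$, where $\tau>0$. This matrix is invertible, and its row and column sums are one. It tends to $J/K$ as $\tau\to0$, so it is doubly stochastic for small $\tau$.

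The matrices $T=\widehat TU$ and $S=\widehat TU'$ belong to $\mathcal T_\eta(\widehat T)$. The matrix $TS^{-1}=\widehat TG\widehat T^{-1}$ fixes $\mathbf 1$ and acts on $V$ as $AG|_VA^{-1}$, whatever $\tau$ is. A suitable choice of $A$ gives $\|TS^{-1}-P\|\le2\varepsilon$, and Theorem 2 applies. □

### A.8 Proof of Corollary 1

*Proof.* (i) Let $T=\overline TU$, $S=\overline TU'$, and $H=TS^{-1}$. From $T=HS$ and $HJ=J$, we obtain $U-HU'=J(U-U')$. This matrix has identical rows.

Given a permutation matrix $P\ne I$, choose indices with $P_{ya}=P_{ab}=1$, $y\ne a$, and $b\ne a$. The rows of $H-P$ sum to zero and the entries of $U'$ lie in $[0,1]$. Hence each entry of $(H-P)U'$ has absolute value at most $\|H-P\|/2$. Therefore
$$\begin{aligned}
1-2\eta&\le U_{aa}-U_{ya}=(HU')_{aa}-(HU')_{ya}\\
&\le U'_{ba}-U'_{aa}+\|H-P\|\le-(1-2\eta)+\|H-P\|.
\end{aligned}$$

(ii) For a 3-cycle $P$, take $U=(I+P)/2$ and $U'=(I+P^{-1})/2$. Both are invertible, and $U=PU'$. Since $\overline T$ commutes with $P$, we have $TS^{-1}=P$. Apply Theorem 2. □

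### A.9 Proof of Proposition 1

*Proof.* The assumptions give $1\le m\le K-2$ and $\eta_0:=m/(K-1+m)\le\eta$. Let $X=Y$ be uniform on the classes. For an $m$-element set $B$ of classes, with indicator vector $\mathbf 1_B$, put
$$U=(1-\eta_0)I+\frac{\eta_0}{m}\mathbf 1\mathbf 1_B^\top.$$
The noisy posterior at $X=y$ is $(\mathbf 1-e_y+\mathbf 1_B)/(K-1+m)$. If $y\in B$, this vector depends only on $B\setminus\{y\}$.

Choose $B$ uniformly at random. Given the event $Y\in B$ and the set $B\setminus\{Y\}$, the prediction is fixed, while $Y$ is uniform on the remaining $K-m+1$ classes. Since $\mathbb P(Y\in B)=m/K$, the risk averaged over $B$ is at least the stated bound. Some choice of $B$ attains at least this average. □

### A.10 Proof of Proposition 2

*Proof.* Note that $\hat q(f)=\widehat C_S(f)\mathbf 1$ and $q(f)=C_S(f)\mathbf 1$. The objective and all constraints are therefore affine functions of the corrected matrix, with coefficients of absolute value at most one. By (5), their empirical and population values differ by at most $\xi$.

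It follows that $(f^*,T)$ is feasible. For an empirical minimizer $(\hat f,S)$ and $H=TS^{-1}$, we obtain
$$C(f^*)H\ge-2\xi J,\qquad1-\operatorname{tr}(C(\hat f)H)\le R(f^*)+2\xi,$$
$$q_a(\hat f)\ge q_0-2\xi\ge q_0/2,\qquad(C(\hat f)H)_{aa}\ge(1-\varepsilon)q_a(\hat f)-2\xi.$$
Here $\tau\le1/20$ and $2\xi=\tau q_0/K\le\tau q_a(\hat f)$. The matrix $H_1=(1-\tau)H+\tau J/K$ thus satisfies
$$C(f^*)H_1\ge0,\qquad(C(\hat f)H_1)_{aa}\ge(1-\varepsilon_1)q_a(\hat f),\qquad1-\operatorname{tr}(C(\hat f)H_1)\le R(f^*)+2\tau.$$
Lemma 1, applied with $\varepsilon_1$ and $H_1$, gives a permutation matrix $P$ with $\|H_1-P\|\le7\varepsilon_1$. Then
$$\|H-P\|\le\frac{7\varepsilon_1+2\tau}{1-\tau}\le9\varepsilon_1<\sigma(T).$$
Hence $P=I$, and the second part of Lemma 1 gives the risk bound.

Finally, $\widehat Q(f)$ is an average of independent non-negative matrices whose entries sum to one. By the Cauchy–Schwarz inequality, $\mathbb E|\widehat Q(f)-Q(f)|_1\le K/\sqrt n$. Changing one sample changes this norm by at most $2/n$. By McDiarmid's inequality, the norm exceeds its mean by more than $s$ with probability at most $e^{-ns^2/2}$. A union bound over $\mathcal F$, together with $|AS^{-1}|_1\le|A|_1\|S^{-1}\|$, proves (5). □
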